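# The price of consistent convexification: a case study for submodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Convex envelopes can be hard to compute and yet easy to approximate. Liers et al. asked for tight approximations that are *consistent*, meaning that the separation problem of simultaneous convexification stays convex. We show that this can cost a polynomial factor. Our examples are built from a monotone submodular function on $N$ elements with integer values at most $N^3$. A greedy algorithm approximates the envelope of every nonnegative combination of the resulting constraint functions, at the center of the box, within $1+3\ln N$. For large $N$, every consistent approximation evaluated with at most $2^{N^{1/1000}}$ value queries loses a factor $N^{1/4}$ in the worst case. Likewise, the concave envelope of such a submodular function can be estimated within $e/(e-1)$, but every concave overestimator with the same query bound has worst-case gap at least $N^{1/14}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial lower bounds with a smaller exponent hold for polynomial-time evaluation when the function is given by a circuit. Conversely, we construct a concave overestimator with gap $O(N^{0.382})$ that can be evaluated in randomized polynomial time.

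**Keywords** Simultaneous convexification · Convex envelope · Submodular function · Query complexity

## 1 Introduction

This work asks whether an efficient approximation of a convex envelope can be turned into an efficient convex relaxation of similar quality. Global solvers rely on convexity when they compute bounds and cutting planes, while exact envelopes are available only for special functions.

The question arises in simultaneous convexification [19]. Ballerstein [1] described the convex hull of the graph of a vector-valued function $g$ through the convex envelopes of all combinations $\alpha^\top g$. Liers, Martin, Merkert, Mertens and Michaels [15] derived a separation method from this description and applied it to junctions in gas networks. Their separation problem is convex because the value of the envelope is concave in $\alpha$. Approximate values need not have this property. The authors therefore close by asking for tight approximations that retain it, which they call consistent.

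Monotone submodular functions are a natural test case, since the approximations already exist. Wolsey's greedy algorithm [22] solves the associated covering problem within a logarithmic factor. The multilinear extension is within $e/(e-1)$ of the concave envelope [3]. However, the greedy value is not concave in the costs, and the multilinear extension is not concave in its argument. The concave extensions studied in [3] are NP-hard to evaluate.

Tractable concave relaxations with constant gap are known for subclasses, such as sums of matroid rank functions [3,7,14]. For general monotone submodular functions, Goemans et al. [10] compute the square root of a linear function that is within $O(\sqrt N\log N)$ on all sets. Up to logarithms, this is optimal if all queries must be made in advance [10,18].

We prove that tightness, tractability and convexity cannot be had together. In the value oracle model, with at most $2^{N^{1/1000}}$ queries per evaluation, consistent approximations lose a factor $N^{1/4}$ and concave overestimators lose a factor $N^{1/14}$ (Theorem 1). If the function is given by a circuit, polynomial-time evaluation still forces a polynomial loss, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 2). Unlike lower bounds for extended formulations (e.g. [2]), these results do not restrict how the relaxation is represented. We also show that the square-root bound can be beaten when the queries depend on the point of evaluation (Theorem 3).

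The closest earlier work is by Dughmi and Vondrák [8], who prove a polynomial lower bound for truthful-in-expectation mechanisms with submodular valuations. Their result excludes good concave relaxations of a special form: the expected value of the function under a feasible rounding scheme that does not depend on the function. We take from them the use of repeated random bisections and of the function $1-(1-a)(1-b)$, flattened near the diagonal as in [21]. Their argument follows the distribution over sets returned by the mechanism. A general relaxation returns only a number and may depend arbitrarily on the function. Our main new ingredient is a family of submodular functions that reproduces itself exactly under bisection, so that these numbers can be compared directly.

Several other tools are borrowed. Hiding a set among dummy elements goes back to [10,18], and hiding two inputs from each other appears in [5]. Dobzinski and Vondrák [6] used list decoding to pass from oracles to circuits. Our upper bound combines Poisson rounding [7] with an average over scales, which is related to the potential in [9], and with a power substitution.

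Section 2 fixes the setting. Section 3 develops the lower bound method, and Sect. 4 applies it to oracles and circuits. Section 5 constructs the new relaxation.

## 2 Convexifying submodular functions

Let $E=\{1,\dots,N\}$. We denote by $\mathcal F_N$ the set of functions $f:2^E\to\{0,1,\dots,N^3\}$ with $f(\emptyset)=0$ that are monotone and submodular. That is, the marginal value $f(S\cup\{i\})-f(S)$ is nonnegative and nonincreasing in $S$. We write $\mathbf 1_S$ for the incidence vector of $S$ and $z_+=\max\{z,0\}$.

Let $F:[0,1]^N\to\mathbb R$ be the multilinear function with $F(\mathbf 1_S)=f(S)$. Its concave envelope is determined by the vertices of the box [16] and equals
$$f^+(x)=\max\{\mathbb E f(S)\mid S\subseteq E\text{ random},\ \mathbb E\mathbf 1_S=x\}.$$
By [3], we have $F\le f^+\le\frac e{e-1}F$.

### 2.1 Consistent approximations

On $D=[-1,1]^N$, consider the constraints $z\ge g(x)$ with
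$$g_0(x)=f(E)-F(x_1^2,\dots,x_N^2),\qquad g_i(x)=x_i^2\quad(i\in E).$$
For inequality constraints only nonnegative multipliers are needed. The separation problem of [15] at a point $(0,\bar z)$ then reads
$$\min_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \alpha^\top\bar z-V_f(\alpha),\qquad V_f(\alpha):=\operatorname{vex}_D[\alpha^\top g](0),\tag{SP}$$
where $\operatorname{vex}_D$ denotes the convex envelope on $D$.

**Observation 1** *For $\alpha\ge0$,*
$$V_f(\alpha)=\min_{S\subseteq E}\ \sum_{i\in S}\alpha_i+\alpha_0\big(f(E)-f(S)\big).\tag{1}$$
*A set attaining this value within a factor $1+3\ln N$ can be found in polynomial time.*

*Proof* The function $\alpha^\top g$ is even, so its envelope at $0$ equals its minimum. It is multilinear in the squares $x_i^2$, which gives (1).

Now add $f(E)$ new elements of cost $\alpha_0$. For a set $J$ of them, put $f'(S\cup J)=\min\{f(E),f(S)+|J|\}$. Then (1) asks for a cheapest set on which the monotone submodular function $f'$ is maximal. For integer-valued functions, the greedy algorithm solves this problem within $1+\ln\max_jf'(\{j\})$ [22]. □

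Replacing $V_f$ in (SP) by another function keeps the objective convex exactly when that function is concave.

**Definition 1**

1. A *consistent approximation with ratio $C$* assigns to each $f\in\mathcal F_N$ a concave function $u_f$ on $\mathbb R_+^{N+1}$ with $V_f/C\le u_f\le V_f$.
2. A *concave relaxation* assigns to each $f\in\mathcal F_N$ a concave function $R_f\ge f^+$ on $[0,1]^N$. Its *gap* is the least $C$ such that $R_f\le Cf^+$ for all $f$.
3. Its *$k$-budget gap* is the least $C$ such that
$$R_f(x)\le C\max\{f(S)\mid S\subseteq U,\ |S|\le k\}$$
for all $f$, all $U\subseteq E$, and all $x$ supported on $U$ with $\sum_ix_i\le k$.

Linear minimization over any convex relaxation of $\{z\mid z\ge g(x)\text{ for some }x\in D\}$ gives a concave minorant of $V_f$, so the first notion covers all such relaxations. The budget gap is the integrality gap under a cardinality constraint after some variables have been fixed to zero.

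### 2.2 Models of computation

**Definition 2**

1. In the *oracle model*, $u_f$ or $R_f$ is evaluated by a randomized algorithm that receives the argument and may query values of $f$. Its additive error is at most $1$ with probability at least $2/3$. Only queries are counted.
2. In the *circuit model*, $f$ is given by a Boolean circuit that is promised to compute a member of $\mathcal F_N$. The function $u_f$ or $R_f$ may depend on this circuit. It is *tractable* if it can be evaluated within additive error $1$ by circuits of size polynomial in the input length.

The second definition includes randomized polynomial-time evaluation. By taking medians and truncating, we may assume in both models that the output lies in $[0,N^3]$ and that its expectation is within $2$ of any true value in that interval.

## 3 A lower bound method using hidden bisections

We construct functions for which a set $U$ consists of two hidden halves. Subsets of one half are more valuable than typical subsets of $U$ of the same size. Concavity forces a relaxation to account for the halves, although it cannot see them. Each half, viewed on its own, looks like a set that has hidden halves in turn. The forced losses therefore multiply.

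### 3.1 A bivariate building block

Fix $\delta=1/1000$ and let $\xi$ be uniform on $[\delta,2-\delta]$. Then $\mathbb E\xi=1$, and the moments
$$m_r:=\mathbb E\xi^r=\frac{(2-\delta)^{1+r}-\delta^{1+r}}{(1+r)(2-2\delta)}$$
take the values $m_{1/2}=0.9430\ldots$ and $m_{9/10}=0.9821\ldots$. In particular,
$$m_{1/2}^{-1}>1.06,\qquad m_{9/10}^{-10}>1.195.\tag{2}$$

Let $q(z)=\mathbb E\min\{z,\xi\}$. Explicitly, $q(z)=z-(z-\delta)_+^2/(4-4\delta)$ for $0\le z\le2-\delta$, and $q(z)=1$ for larger $z$. For $a,b\ge0$, put $\bar a=\min\{a,1\}$, $\bar b=\min\{b,1\}$ and
$$\varphi(a,b)=q(\bar a+\bar b)+\frac{(|\bar a-\bar b|-\delta)_+^2}{4-4\delta}.$$

**Lemma 1** *The symmetric function $\varphi$ has the following properties.*

1. *For $h>0$, the increment $\varphi(a+h,b)-\varphi(a,b)$ lies in $[0,h]$ and is nonincreasing in $a$ and in $b$.*
2. *$\varphi(a,0)=\min\{a,1\}$.*
3. *If $|a-b|\le\delta\max\{1,a,b\}$, then $\varphi(a,b)=q(a+b)$.*

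*Proof* 1. On $[0,1]^2$, the function is continuously differentiable and piecewise quadratic. Where $|a-b|<\delta$, all second partial derivatives equal $q''\le0$. Where $|a-b|>\delta$, we have $\delta<a+b<2-\delta$, so $\varphi_{aa}=\varphi_{bb}=0$ and $\varphi_{ab}=-1/(1-\delta)$.

Hence $\varphi_a$ is nonincreasing in both arguments. It equals $1$ at $(0,0)$ and $0$ at $(1,1)$. Outside the square, it vanishes for $a>1$ and is constant in $b$ for $b\ge1$. Integration gives the claim.

2\. The two quadratic terms cancel.

3\. Let $a\ge b$. The case $a\le1$ is immediate. If $a>1$, then $b>1-\delta$. Thus $|\bar a-\bar b|\le\delta$ and $\bar a+\bar b\ge2-\delta$, so both sides equal $1$. □

### 3.2 Iteration over random scales

On an axis, $\varphi$ is the function $\min\{z,1\}$. Near the diagonal, it is a mixture of rescaled copies of that function. We can therefore apply the construction again to each copy.

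Fix positive integers $n,T,K$ with $K\ge12nT$. Let $\langle z\rangle$ denote the random rounding of $z$ to an adjacent integer, with mean $z$. Using independent copies $\xi_t$ of $\xi$ and fresh randomness for each rounding, define
$$Z_T=K,\qquad Z_t=2n+\big\langle(Z_{t+1}-n)\xi_t\big\rangle\quad(t=T-1,\dots,0).$$
All $Z_t$ are integers of size at least $2n$. For integers $y,p,p'\ge0$, set
$$\Lambda_t(y)=\mathbb E(y-Z_t)_+,\qquad \Delta_t(p,p')=\mathbb E\Big[a+b-\sigma\,\varphi\Big(\frac a\sigma,\frac b\sigma\Big)\Big],\tag{3}$$
where $a=(p-n)_+$, $b=(p'-n)_+$ and $\sigma=Z_{t+1}-n\ge n$.

We call $(p,p')$ *balanced* if $p+p'\le n$ or $|p-p'|\le\delta(p+p')/4$.

**Lemma 2** *Let $0\le t<T$.*

1. *$\Delta_t$ is symmetric and $\Delta_t(0,0)=0$. The increment $\Delta_t(p+1,p')-\Delta_t(p,p')$ lies in $[0,1]$ and is nondecreasing in $p$ and in $p'$.*
2. *If $p'\le n$, then $\Delta_t(p,p')=\Lambda_{t+1}(p)$.*
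3. *If $(p,p')$ is balanced, then $\Delta_t(p,p')=\Lambda_t(p+p')$.*
4. *For $y=p+p'$ and $r\in\{1/2,9/10\}$,*
$$y-\Delta_0(p,p')\le4nT+3y^{1-r}K^rm_r^T.$$

*Proof* Part 1 follows from Lemma 1(1). For part 2, we have $b=0$, so the bracket in (3) equals $(a-\sigma)_+=(p-Z_{t+1})_+$.

For part 3, let $p\ge p'$ and $y=p+p'$, and condition on $\sigma$. We claim that the bracket equals $\mathbb E_\xi(y-2n-\sigma\xi)_+$.

- If $p'\ge n$, then $y=2n+a+b\le4\max\{\sigma,a,b\}$. Balance gives $|a-b|\le\delta\max\{\sigma,a,b\}$, and Lemma 1(3) proves the claim.
- If $p'<n$, then balance gives $p\le(1+\delta)n$. Both expressions vanish, because $b=0$, $a\le\sigma$ and $y-2n\le\delta n\le\sigma\xi$.

As $y$ is an integer, $z\mapsto(y-2n-z)_+$ is affine between consecutive integers. Rounding $\sigma\xi$ therefore does not change the expectation. This proves part 3.

For part 4, the first two parts give $\Delta_0(p,p')\ge\Lambda_1(p)+\Lambda_1(p')$. Hence
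$$y-\Delta_0(p,p')\le2\,\mathbb E\min\{y,Z_1\}.$$
Conditional on all $\xi_t$, the mean of $Z_1$ is at most $K\Pi+Y$, where
$$\Pi=\xi_1\cdots\xi_{T-1},\qquad Y=2n\sum_{j=1}^{T-1}\xi_1\cdots\xi_{j-1}.$$
We have $\mathbb EY\le2nT$ and $\min\{y,K\Pi+Y\}\le y^{1-r}(K\Pi)^r+Y$. Jensen's inequality yields
$$\mathbb E\min\{y,Z_1\}\le y^{1-r}K^rm_r^{T-1}+2nT.$$
The claim follows since $m_r>2/3$. □

We now turn $\Delta_t$ into a set function. Let $K\le N$, let $\tau\ge0$ be an integer, and let $(G_i)_{i\in J}$ be disjoint subsets of $E$ with $\tau|J|\le n$. Split $J$ into two groups, and let $A$ and $B$ be the unions of the sets in each group.

For $S\subseteq E$, let $p(S)$ and $p'(S)$ be the sums of the *weights* $(|S\cap G_i|-\tau)_+$ over the two groups. Define
$$\begin{aligned}v(S)&=\min\big\{K,\ |S|-\Delta_t(p(S),p'(S))\big\},\\ f(S)&=\min\big\{N^2K,\ \lfloor N^2v(S)\rfloor+|S|(2N-|S|)\big\}.\end{aligned}\tag{4}$$
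The second line only serves to make the values integral.

**Lemma 3** *The function $f$ belongs to $\mathcal F_N$ and has the following properties.*

1. *If $|S\setminus(A\cup B)|\ge K$, then $f(S)=N^2K$.*
2. *If $t=T-1$, $S\subseteq A$ and $|S|=K$, then $f(S)=N^2K$.*
3. *If $t=0$, $S\subseteq A\cup B$ and $r\in\{1/2,9/10\}$, then*
$$f(S)\le N^2\big(6nT+3|S|^{1-r}K^rm_r^T\big).\tag{5}$$

*Proof* Consider $|S|-\Delta_t(p(S),p'(S))$. A new element has marginal value $1$ unless it lies in some $G_i$ with $|S\cap G_i|\ge\tau$. In that case, its marginal value is $1$ minus an increment of $\Delta_t$. By Lemma 2(1), the function is monotone and submodular, and truncation preserves these properties.

Rounding down can violate the inequality
$$f(S\cup\{i\})+f(S\cup\{j\})\ge f(S)+f(S\cup\{i,j\})$$
by less than $2$. The increasing term $|S|(2N-|S|)$ satisfies it with slack $2$ for distinct $i,j\notin S$. Thus $f\in\mathcal F_N$.

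Moreover, $f\le N^2(v+1)$, and $v(S)=K$ implies $f(S)=N^2K$. Part 1 now follows from $\Delta_t(p,p')\le p+p'$, and part 2 from $\Delta_{T-1}(p,0)=(p-K)_+$. For part 3, use $p(S)+p'(S)\le|S|\le n+p(S)+p'(S)$ and Lemma 2(4). □

### 3.3 From indistinguishability to a gap

**Definition 3** Let $N\ge2^{T+2}K$. A *ladder* consists of random triples $(f_t,A_t,B_t)$ for $t=0,\dots,T-1$. Here $f_t$ has the form (4) with index $t$ and sets $A_t,B_t$. With $U_t=A_t\cup B_t$, we require that

1. $(f_t,A_t)$ and $(f_t,B_t)$ have the same distribution;
2. $|U_0|\le2^{T+2}K$, and $|E\setminus U_t|\ge K$ for all $t$;
3. $|A_{T-1}|\ge K$ with probability at least $1-N^{-3}$.

The ladder *fools* an algorithm if, for every $t\le T-2$, its expected outputs on $(f_t,A_t,t+1)$ and on $(f_{t+1},U_{t+1},t+1)$ differ by at most $1$. In the circuit model, $f_t$ stands for the describing circuit.

For $W\subseteq E$, define $\alpha^W$ by $\alpha^W_i=1$ for $i\in W$ and $\alpha^W_i=N$ for all other indices, including $0$. On input $(f,W,t)$, the algorithms of interest evaluate $u_f(\alpha^W)$ or $R_f(2^{t-T}\mathbf 1_W)$.

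The first value lies in $[0,N^2]$. Replacing $R_f$ by $\min\{R_f,f(E)\}$, we may assume that the second lies in $[0,N^3]$.

**Proposition 1** *Suppose that a ladder fools the evaluation algorithm.*

1. *A consistent approximation has ratio at least $\frac12\,6^{-10}\,1.195^T$.*
2. *If $K\ge12nT\cdot1.06^T$, a concave relaxation has gap and $4K$-budget gap at least $1.06^T/7$.*

*Proof* When we pass from $(f_t,A_t)$ to $(f_{t+1},U_{t+1})$, the expected true value changes by at most $2+1+2=5$.

1\. A nonnegative concave function on an orthant is nondecreasing, since it would otherwise become negative along a ray. As $\alpha^{U_t}\le\alpha^{A_t}$, we get $u_{f_t}(\alpha^{U_t})\le u_{f_t}(\alpha^{A_t})$. Chaining these inequalities and using Lemma 3(2) gives
$$\mathbb E\,u_{f_0}(\alpha^{U_0})\le\mathbb E\,V_{f_{T-1}}(\alpha^{A_{T-1}})+5T\le K+1+5T\le2K.$$

Now consider (1) for $f_0$ and $\alpha^{U_0}$. A set $S$ costs at least $N\ge2^TK$, unless $S\subseteq U_0$ and $f_0(S)=N^2K$. In the latter case, (5) with $r=9/10$ and $6nT\le K/2$ give $|S|\ge6^{-10}m_{9/10}^{-10T}K$. By (2), we always have $V_{f_0}(\alpha^{U_0})\ge6^{-10}\,1.195^TK$. Comparing the two bounds proves the claim.

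2\. The point $2^{t-T}\mathbf 1_{U_t}$ is the midpoint of $2^{t+1-T}\mathbf 1_{A_t}$ and $2^{t+1-T}\mathbf 1_{B_t}$. Concavity and the first ladder condition imply
$$\mathbb E\,R_{f_t}(2^{t-T}\mathbf 1_{U_t})\ge\mathbb E\,R_{f_t}(2^{t+1-T}\mathbf 1_{A_t}).$$
For $x=2^{-T}\mathbf 1_{U_0}$, chaining gives
$$\mathbb E\,R_{f_0}(x)\ge\mathbb Ef_{T-1}(A_{T-1})-5T\ge N^2K-1-5T\ge\tfrac{13}{14}N^2K.$$

The point $x$ is supported on $U_0$, and $\sum_ix_i\le4K$. For $r=1/2$, the right-hand side of (5) is concave and increasing in $|S|$. Hence both $f_0^+(x)$ and the optimum over subsets of $U_0$ of size at most $4K$ are bounded by
$$N^2\big(6nT+6Km_{1/2}^T\big)\le\tfrac{13}2N^2K\cdot1.06^{-T}.$$
This proves the claim. □

## 4 Construction of hard instances

It remains to build ladders that fool efficient algorithms. We treat the two models in turn.

### 4.1 Value oracles

**Theorem 1** *Let $N$ be sufficiently large, and allow at most $2^{N^{1/1000}}$ queries per evaluation in the oracle model.*

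1. *Every consistent approximation has ratio greater than $N^{1/4}$.*
2. *Every concave relaxation has gap greater than $N^{1/14}$. The same bound holds for the $k$-budget gap, for a suitable $k$ depending only on $N$.*

*Proof* Put $n=\lceil1.001^T\rceil$. Let $K=12nT$ for part 1 and $K=\lceil12nT\cdot1.06^T\rceil$ for part 2. Choose $T$ maximal subject to
$$N\ge12\cdot2^TK^2/n.\tag{6}$$
Then $N=O(2.003^T)$ in part 1 and $N=O(2.25^T)$ in part 2. In both cases $N^{1/1000}=o(n)$.

Let $A_t,B_t$ be uniformly random disjoint sets of size $2^{T-t-1}K$ each. Define $f_t$ by (4), using these two sets and $\tau=0$. This is a ladder.

Fix $t\le T-2$ and a set $W$ of size $2^{T-t-1}K$. Let $f^W$ be obtained by the second line of (4) from
$$v^W(S)=\min\{K,\ |S|-\Lambda_{t+1}(|S\cap W|)\}.$$
We compare both $f_t$ and $f_{t+1}$ with $f^W$ on a fixed query $S$.

First condition on $U_{t+1}=W$. By Hoeffding's inequality for sampling without replacement [12], the pair $(|S\cap A_{t+1}|,|S\cap B_{t+1}|)$ is balanced except with probability $2e^{-\delta^2n/32}$. If it is balanced, Lemma 2(3) gives $f_{t+1}(S)=f^W(S)$.

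Next condition on $A_t=W$. Fix $S'\subseteq S\setminus W$ of size $\min\{2K,|S\setminus W|\}$. By (6), the mean of $|S'\cap B_t|$ is at most $n/6$. The Chernoff bound gives $|S'\cap B_t|\le n$ except with probability $2^{-n}$. On this event there are two cases.

- If $S'=S\setminus W$, then $f_t(S)=f^W(S)$ by Lemma 2(2).
- Otherwise, $S$ has at least $2K-n\ge K$ elements outside $U_t$, and both values equal $N^2K$.

Now fix the random bits of the algorithm and run it on $(W,t+1)$ with oracle $f^W$. This determines its queries. By the union bound, either of the two random oracles answers all of them as $f^W$ does, except with probability $e^{-\Omega(n)}\le N^{-3}/2$. Since $A_t$ and $U_{t+1}$ have the same distribution and the outputs lie in $[0,N^3]$, the ladder fools the algorithm.

The theorem follows from Proposition 1, because $1.195^4>2.003$ and $1.06^{14}>2.25$. □

### 4.2 Boolean circuits

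A solver can usually inspect the description of a function. We therefore hide the sets in solutions of Boolean formulas. Formulas are encoded by $\nu$ bits, and assignments are padded with zeros when a fixed length is needed. The next lemma is a standard minimax argument, cf. [13].

**Lemma 4** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\pi$ be a positive polynomial. For infinitely many $\nu$, there are distributions $\mathcal Y$ on uniquely satisfiable formulas and $\mathcal N$ on unsatisfiable formulas that no circuit of size $\pi(\nu)$ distinguishes with advantage greater than $1/\pi(\nu)$.*

*Proof* Suppose not. For all large $\nu$, the minimax theorem gives a distribution over circuits of size at most $\pi(\nu)+1$ with the following property. Its acceptance probability on every uniquely satisfiable formula exceeds that on every unsatisfiable formula by at least $1/\pi(\nu)$.

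By Hoeffding's inequality and a union bound, a threshold of some $O(\nu\pi(\nu)^2)$ of these circuits separates the two kinds of formulas. Satisfiability has a randomized reduction to this promise problem [20], so $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

We use two published results on list decoding.

- **(D1)** Given $M$ points of $\mathbb F_Q^2$, all polynomials of degree less than $\nu$ whose graphs contain more than $\sqrt{\nu M}$ of the points can be listed in time polynomial in $M$, $Q$ and $\nu$ [11].
- **(D2)** For every $d$ and $\varepsilon>0$, there is a code $\mathrm{Enc}:\{0,1\}^d\to\{\pm1\}^I$ with $d\le|I|\le\mathrm{poly}(d,1/\varepsilon)$. Encoding takes time $\mathrm{poly}(d,1/\varepsilon)$. So does listing all messages whose codeword has inner product at least $2\varepsilon|I|$ with a given sign vector [17].

**Theorem 2** *There is a constant $\gamma>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every tractable consistent approximation in the circuit model has ratio greater than $N^\gamma$ for infinitely many $N$. The same holds for the gap of every tractable concave relaxation.*

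*Proof* **Parameters.** Put $T=\lceil\log_2\nu\rceil$. Take the code from (D2) with $d=4^T$ and $\varepsilon=\delta/8^{T+1}$. Let $Q$ be the least power of two with $Q\ge2\nu|I|64^T$, and set
$$E=I\times\mathbb F_Q^2,\qquad\tau=Q/8^T,\qquad n=\tau|I|,\qquad K=|I|Q/2^{T+2}.$$
Then $N=|E|$ is bounded by a fixed polynomial in $\nu$. For large $\nu$, we also have $K/n=4^{T-1}\ge12T\cdot1.06^T$. Let $\mathcal Y,\mathcal N$ be as in Lemma 4, for a polynomial $\pi$ chosen below.

**The ladder.** For index $t$, make the following choices, each with fresh randomness.

1. Draw $\chi_1,\dots,\chi_{t+1}$ from $\mathcal Y$, with solutions $s_1,\dots,s_{t+1}$. Draw $\chi_{t+2},\dots,\chi_T$ from $\mathcal N$.
2. Draw uniform masks $\mu^1,\dots,\mu^T\in\{\pm1\}^I$ and uniform signs $\beta_1,\dots,\beta_{t+1}$. For $j\le t+1$, put $\eta^j_i=\mu^j_i\,\mathrm{Enc}(s_j)_i$. Define $I_0=I$ and $I_j=\{i\in I_{j-1}\mid\eta_i^j=\beta_j\}$.
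3. Draw $\psi_i$ from $\mathcal Y$ for $i\in I_t$, and from $\mathcal N$ for $i\notin I_t$.

For $i\in I_t$, read the solution of $\psi_i$ as the coefficient vector of a polynomial of degree less than $\nu$. Let $G_i\subseteq\{i\}\times\mathbb F_Q^2$ be its graph. Define $f_t,A_t,B_t$ by (4), with the groups $I_{t+1}$ and $I_t\setminus I_{t+1}$.

**The describing circuit.** We compute $f_t(S)$ from the formulas and masks alone, without using $t$ or the signs $\beta_j$.

If $|S|\ge2|I|Q$, then $f_t(S)=N^2K$ by Lemma 3(1). Otherwise $\tau\ge\sqrt{\nu|S|}$. Applying (D1) in each block and testing the candidates in $\psi_i$ then finds every $G_i$ with $|S\cap G_i|>\tau$. This determines all weights $w_i=(|S\cap G_i|-\tau)_+$, where $w_i=0$ for $i\notin I_t$.

Let $y=\sum_iw_i$. If $y\le n$, the required value of $\Delta_t$ is $0$. Assume $y>n$.

We first show that, for $j\le t+1$, the solution $s_j$ can be found whenever $\eta^j$ splits the total weight into an unbalanced pair. In that case,
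$$\Big|\sum_iw_i\eta^j_i\Big|>\delta n/4=2\varepsilon|I|Q.$$
Hence one of the $Q$ level sets $L=\{i\mid w_i\ge l\}$, $l=1,\dots,Q$, satisfies $|\sum_{i\in L}\eta^j_i|>2\varepsilon|I|$. Let $\tilde\mu$ be $\mu^j$ with its signs reversed outside $L$. Then $\mathrm{Enc}(s_j)$ has inner product greater than $2\varepsilon|I|$ with one of $\pm\mu^j$ and $\pm\tilde\mu$. To *search for $s_j$*, we apply (D2) to these vectors for all level sets and test the candidates in $\chi_j$.

The circuit performs this search for $j=1,2,\dots,T$, with the following outcomes.

- If no solution is found, it returns $\Lambda_{j-1}(y)$.
- If a solution is found, it splits $y=p+p'$ according to $\eta^j$. If $pp'>0$ or $j=T$, it returns $\Delta_{j-1}(p,p')$. Otherwise it continues with $j+1$.

We check that the returned value is $\Delta_t(p(S),p'(S))$. For $j\le t$, all weight lies on one side, so the search succeeds and the circuit continues. At $j=t+1$, a failed search implies balance, and Lemma 2(3) applies. A value returned after a successful search is correct by definition. If the circuit continues, it reaches the unsatisfiable formula $\chi_{t+2}$ and returns $\Lambda_{t+1}(y)=\Delta_t(y,0)$, which is again correct.

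The variables $Z_j$ take polynomially many values, and their transition probabilities are rational and computable in polynomial time. So $\Lambda_j$ and $\Delta_j$ can be computed exactly. A circuit for $f_t$ can thus be written down in polynomial time from the formulas and masks.

**The ladder conditions.** Reversing $\beta_{t+1}$ exchanges $A_t$ and $B_t$ without changing the circuit. We have $|U_t|\le|I|Q=2^{T+2}K\le N/2$. Because of the masks, $|I_T|$ is binomial with mean $|I|2^{-T}\ge\nu$. Hence $|A_{T-1}|=Q|I_T|\ge K$ except with probability $e^{-\nu/4}\le N^{-3}$, for large $\nu$.

**Fooling.** The experiments producing $(f_t,A_t)$ and $(f_{t+1},U_{t+1})$ differ only in the distributions of $\chi_{t+2}$ and of the $\psi_i$ with $i\in I_t\setminus I_{t+1}$. The solutions of these formulas are needed neither for the circuit nor for the set $\bigcup_{i\in I_{t+1}}G_i$.

Exchange these at most $|I|+1$ formulas one at a time, hard-wiring all other choices. Every threshold test on the output of the evaluation algorithm is then a polynomial-size circuit in the exchanged formula. Choose $\pi$ larger than this size and larger than $N^3(|I|+1)$. Integrating over the thresholds in $[0,N^3]$ shows that the expected outputs differ by at most $1$.

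Proposition 1 now gives a ratio or gap of $\Omega(1.06^T)=\Omega(\nu^{0.08})$. As $N$ is bounded by a fixed polynomial in $\nu$, the theorem follows. □

## 5 A concave relaxation below the square-root bound

We now construct a relaxation. An average over scales limits the positive curvature of the multilinear extension, and a power substitution removes what remains.

Let $f$ be real-valued, monotone and submodular, with $f(\emptyset)=0$. For $y\in\mathbb R_+^N$, let $S_y$ contain each $i$ independently with probability $1-e^{-y_i}$. Put
$$P(y)=\mathbb Ef(S_y),\qquad\ell(y)=\sum_if(\{i\})\,y_i.$$
Subscripts on $P$ and on the function $H$ below denote partial derivatives.

The derivative $P_i(y)=\mathbb E[f(S_y\cup\{i\})-f(S_y)]$ lies in $[0,f(\{i\})]$ and is nonincreasing in every coordinate. So $P$ is nondecreasing, subadditive, concave along rays and at most $\ell$. We also need the following bounds from [3]:
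$$(1-1/e)f^+(x)\le P(x)\le f^+(x)\qquad(x\in[0,1]^N).\tag{7}$$
The upper bound follows from monotonicity. For the lower bound, submodularity gives $\frac d{d\lambda}P(\lambda x)\ge f^+(x)-P(\lambda x)$, which we integrate over $[0,1]$.

For $\kappa\in(0,1]$ and $\lambda_0\in(0,1)$, define $\rho=1/(1+\kappa)$ and
$$H(y)=\lambda_0^\kappa\,\ell(y)+\kappa\int_{\lambda_0}^1P(\lambda y)\,\lambda^{\kappa-2}\,d\lambda,\qquad R(x)=\frac e{e-1}H(x_1^\rho,\dots,x_N^\rho).\tag{8}$$

**Lemma 5** *The function $R$ is concave on $[0,1]^N$, and $R\ge f^+$.*

*Proof* From $P(\lambda y)\ge\lambda P(y)$ and $\ell\ge P$, we get $H\ge P$. Since $x_i^\rho\ge x_i$, (7) gives $R\ge f^+$.

All second derivatives $H_{ij}$ are nonpositive, and
$$H_i(y)=\lambda_0^\kappa f(\{i\})+\kappa\int_{\lambda_0}^1P_i(\lambda y)\lambda^{\kappa-1}d\lambda.$$
Integration by parts yields
$$\begin{aligned}\sum_jy_j|H_{ij}(y)|&=-\kappa\int_{\lambda_0}^1\lambda^\kappa\frac d{d\lambda}P_i(\lambda y)\,d\lambda\\&=\kappa\Big(\lambda_0^\kappa P_i(\lambda_0y)-P_i(y)+\kappa\int_{\lambda_0}^1P_i(\lambda y)\lambda^{\kappa-1}d\lambda\Big)\le\kappa H_i(y).\end{aligned}$$

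Let $x>0$ and $y_i=x_i^\rho$. The second derivative of $(1-1/e)R$ at $x$ in a direction $(x_i\theta_i)_i$ is
$$\rho^2\sum_{i,j}H_{ij}y_iy_j\theta_i\theta_j-\rho(1-\rho)\sum_iH_iy_i\theta_i^2.$$
Using $|\theta_i\theta_j|\le(\theta_i^2+\theta_j^2)/2$, this is at most
$$\big(\rho^2\kappa-\rho(1-\rho)\big)\sum_iH_iy_i\theta_i^2=0.$$
Concavity extends to the boundary by continuity. □

**Theorem 3** *The following concave relaxations for $\mathcal F_N$ exist and can be evaluated in randomized polynomial time in the oracle model:*

1. *one with gap $O(N^{(3-\sqrt5)/2}\log N)$, which is $O(N^{0.382})$;*
2. *for each $k\in\{1,\dots,N\}$, one with $k$-budget gap $O(N^{1/4}\log N)$.*

*Proof* We write $y_i=x_i^\rho$ throughout.

1\. First let $f$ be a real-valued function on at most $N$ elements, with all singleton values in $[1,2)$. Choose $\kappa=(\sqrt5-1)/2$ and $\lambda_0=1/N$. Then
$$M:=N^{1-\rho}=N^{1-\kappa}=N^{(3-\sqrt5)/2}.$$
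We use the concave overestimator $\min\{\ell,R\}$.

If $\sum_ix_i\le1$, then $\ell(x)=f^+(x)$. Otherwise $f^+(x)\ge1$. In that case, $y_i\le Mx_i+N^{-\rho}$ gives
$$P(\lambda y)\le P(\lambda Mx)+2\lambda M\le3(1+\lambda M)f^+(x).$$
Together with $\ell(y)\le2N$, this yields
$$H(y)\le\Big(2M+\frac{3\kappa}{1-\kappa}M+3M\Big)f^+(x).$$

For general $f\in\mathcal F_N$, discard the elements of value zero. Split the others into the $O(\log N)$ classes $E_j=\{i\mid2^j\le f(\{i\})<2^{j+1}\}$. Each restriction $S\mapsto f(S\cap E_j)$ is at most $f$, and the sum of the restrictions is at least $f$. Apply the construction to each restriction, with the appropriate scaling, and add the results.

2\. For $k=1$, use $\ell$. For $k\ge2$, use $R$ with $\kappa=\sqrt{\ln k/\ln N}$ and $\lambda_0=N^{-\kappa}$. Put $M=N^{\kappa(1-\kappa)}\le N^{1/4}$.

Let $x$ be supported on $U$ with $\sum_ix_i\le k$, and let $\mathrm{opt}$ be the optimum over subsets of $U$ of size at most $k$. By concavity of the power,
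$$\sum_iy_i\le N^{1-\rho}k^\rho=N^\kappa=kM.$$
Every $S\subseteq U$ satisfies $f(S)\le(1+|S|/k)\,\mathrm{opt}$. Hence $P(\lambda y)\le(1+\lambda M)\,\mathrm{opt}$ and $\ell(y)\le N^\kappa\,\mathrm{opt}$. Inserting these bounds into (8) gives
$$H(y)\le(2+\ln N)\,M\,\mathrm{opt}.$$

In both parts, the integral term in (8) equals $(1-\lambda_0^\kappa)\,\mathbb E[f(S_{\lambda y})/\lambda]$, where $\lambda$ has density proportional to $\lambda^{\kappa-1}$ on $[\lambda_0,1]$. This random variable is at most $N^4$, so polynomially many samples give the required accuracy. □

## 6 Conclusion

For constraint functions built from monotone submodular functions, good approximate envelopes are available, but making them consistent costs a polynomial factor. This holds unconditionally for polynomially many value queries, and for explicitly given functions unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In the same sense, the multilinear extension cannot be replaced by a tractable concave function with constant gap. Tight consistent approximations, as sought in [15], must therefore use more structure than the approximability of each envelope.

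The lower bounds concern a single relaxation that serves all multipliers or all points, in growing dimension. They do not affect low-dimensional structures such as the junctions in [15]. Nor do they prevent generating a cut for a given multiplier, or approximate separation in the style of [4].

The optimal exponents remain open. In the oracle model with polynomially many queries, the exponent lies between $1/14$ and $0.382$ for the gap, and between $1/14$ and $1/4$ for the budget gap at the worst $k$. For the ratio of consistent approximations in (SP), we have proved only a lower bound.
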